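\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Geodesics are dense among paths of diffeomorphisms]{Geodesics of right-invariant metrics are dense among the paths of diffeomorphisms of Euclidean space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the group of diffeomorphisms of $\R^d$, $d\ge2$, with the right-invariant Sobolev metric of any order $s>d/2+1$. We prove that every smooth path is a limit of geodesics, uniformly in time and with all space derivatives on compact sets. The same holds for the Gaussian kernel. In the Sobolev case, a single geodesic reproduces every motion of the unit ball with arbitrary precision. It follows that the acceleration does not regularize interpolation by itself: for any smooth data prescribed on a bounded domain, its infimum is zero when the speed is not penalized.
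\end{abstract}
\maketitle

\section{Introduction}

Computational anatomy describes a time sequence of shapes by a path of diffeomorphisms acting on a template. The group of diffeomorphisms carries a right-invariant metric \cite{Younes}, and for Sobolev metrics of high enough order the conclusions of the Hopf--Rinow theorem hold \cite{BEK,BV}. Geodesics then replace straight lines, which gives geodesic regression \cite{NHV}. To describe evolutions that look too complicated for a geodesic, the Riemannian cubics of \cite{NHP} were brought to this setting in \cite{TrV,GHMRV,SVN}. They minimize, with $s'=s$, the functional
\begin{equation}\label{EqJ}
\mathcal J(\varphi)=\int\Big\|\frac{D}{Dt}\dot\varphi\circ\varphi^{-1}\Big\|_{H^{s'}}^2\ud t\,,
\end{equation}
where $\frac D{Dt}$ is the covariant derivative of the right-invariant $H^s$ metric. Tahraoui and Vialard \cite{TV} computed the relaxation of this problem on an interval for $s=s'=2$. Vialard \cite{Vialard} obtained minimizers for $s'\ge s+1$, and his result on time sequences adds to \eqref{EqJ} a penalty on the initial speed. He suggests that this penalty cannot be removed, because fast irrational lines on a flat torus pass close to prescribed points at no cost. Heeren, Rumpf and Wirth \cite[Lemma 2.15]{HRW} prove non-existence by this mechanism, for three points on a closed geodesic and observation times with irrational ratio.

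These examples depend on recurrence and on the arithmetic of the times. They leave open how much the geodesic equation really restricts the evolution of a shape once the speed is free. We show that, up to an arbitrarily small error, it does not restrict it at all.

\begin{theorem}[Main result]\label{ThmIntro}
Let $d\ge2$ and $s>d/2+1$. Let $(\psi(t))_{t\in[0,1]}$ be any smooth path of diffeomorphisms of $\R^d$ with $\psi(0)=\Id$. There are smooth geodesics $\gamma_n$ of the right-invariant $H^s$ metric, with $\gamma_n(0)=\Id$, such that for every compact set $K$ and every $r$,
\[
\sup_{t\in[0,1]}\|\gamma_n(t)-\psi(t)\|_{C^r(K)}\longrightarrow0\,.
\]
\end{theorem}

Thus a bounded shape carried by a geodesic can stop, turn back or oscillate on any given schedule. In Section \ref{SecSplines} we deduce that the infimum of \eqref{EqJ} under exact interpolation constraints on a bounded domain is zero, for all smooth data and all times. We also construct the analogue of the irrational line, namely one geodesic along which the unit ball comes arbitrarily close to every possible motion.

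The closest results that we know concern controlled systems. Arbitrary isotopies can be tracked by combining suitable vector fields with time-dependent coefficients \cite{AS,AK}, and fluid particles can be steered by a boundary control \cite{GH} or by a force \cite{Nersesyan}. Theorem \ref{ThmIntro} involves no control. The whole motion is encoded in the initial datum of an autonomous, globally well-posed equation. The datum consists of solitons which arrive from far away, collide in pairs and leave. Each collision displaces the set $K$ slightly. This displacement is the analogue of Darwin's drift \cite{Darwin}, whose accumulation was used to model stirring in \cite{TC}. We combine the drifts by Lie brackets, as is usual in geometric control.

\section{Background on right-invariant metrics and landmark geodesics}

We write $\|f\|_{r,K}$ for the supremum on $K$ of the derivatives of order at most $r$ of a map defined near $K$. The letter $B$ denotes a closed ball centered at the origin, of radius at least $1$. The constants $c,C>0$ may change from line to line.

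\textbf{Sobolev metrics.} For $q>d/2+1$, let $\D^q$ be the group of orientation-preserving $C^1$ diffeomorphisms of $\R^d$ that lie in $\Id+H^q$, and let $\D^\infty=\bigcap_q\D^q$. The metric at the identity is $\langle Lu,u\rangle$, where $L=c_s(1-\Delta)^s$. We use the following facts, for which we refer to \cite{BEK}. The Hilbert manifold $\D^s$ is a topological group, and composition $H^s\times\D^s\to H^s$ is continuous. The right-invariant metric is smooth and strong. Geodesics exist for all times, and they stay in $\D^\infty$ if their initial position and velocity are in $\D^\infty$ and $H^\infty$. Such geodesics are called smooth. For a smooth path with $\xi=\dot\varphi\circ\varphi^{-1}$,
\begin{equation}\label{EqAcc}
L\Big(\frac D{Dt}\dot\varphi\circ\varphi^{-1}\Big)=\partial_tL\xi+\ad^*_\xi L\xi\,,\qquad
\ad^*_\xi m=\nabla_\xi m+(D\xi)^{T}m+(\operatorname{div}\xi)m\,.
\end{equation}
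The distribution $L\xi$ is the momentum. We choose $c_s$ so that the Green function $k(x)=\kappa(|x|)$ of $L$ satisfies $k(0)=1$, which does not affect geodesics. This is the Bessel kernel, for which
\begin{equation}\label{EqBessel}
\kappa(R)\sim cR^{s-\frac{d+1}2}e^{-R}\quad(R\to\infty),\qquad
|\partial^\alpha k(x)|\le C_\alpha k(x)\quad(|x|\ge1).
\end{equation}
We also treat the Gaussian kernel $k(x)=e^{-|x|^2/2}$, a standard choice in applications. In both cases $k$ is $C^2$, it is smooth away from $0$, all its derivatives decay exponentially, and $\kappa>0>\kappa'$ on $(0,\infty)$.

\textbf{Landmark geodesics.} For a momentum $\sum_ip_i\delta_{q_i}$ carried by finitely many distinct particles, the velocity is $u(t,x)=\sum_ik(x-q_i(t))p_i(t)$ and the geodesic equation becomes
\begin{equation}\label{EqLandmarks}
\dot q_i=\sum_jk(q_i-q_j)p_j\,,\qquad \dot p_i=-\sum_j(p_i\cdot p_j)\nabla k(q_i-q_j)\,,
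\end{equation}
see \cite{HM,MMM,Younes}. The energy $\sum_{i,j}k(q_i-q_j)\,p_i\cdot p_j$ is conserved and bounds $u$ in $W^{1,\infty}$. Hence solutions are global and particles never meet. The flow of $u$ is a geodesic of the group, called a landmark geodesic. These are the only geodesics that we use in the Gaussian case. In the Sobolev case, the next lemma will allow us to regularize them.

\begin{lemma}\label{LemStability}
Let $U$ be open and $K\subset U$ compact. Let $\mathcal M_U$ be the closure in $H^{-s}$ of the finite sums of Dirac momenta located outside $U$. For $m\in\mathcal M_U$, let $\gamma$ be the geodesic of $\D^s$ issued from $\Id$ with momentum $m$. Its momentum at time $t$ vanishes on $\gamma(t)(U)$. Moreover $m\mapsto(\gamma,\dot\gamma)$ is continuous for the norms $\|\cdot\|_{r,K}$, uniformly on bounded time intervals.
\end{lemma}

\begin{proof}
The maps $\gamma(t)^{\pm1}\in\D^s$ and $u(t)\in H^s$ depend continuously on $(t,m)$. The vanishing property holds for landmark geodesics, since particles are trajectories of $u$, and so it passes to the limit. Let $m_n\to m$. On a bounded time interval there is $\rho>0$ such that $Lu(t)$, and $Lu_n(t)$ for large $n$, vanish within distance $2\rho$ of $\gamma(t)(K)$. Within distance $\rho$ of this set we have $u_n=\tilde k*Lu_n$, where $\tilde k$ is a Schwartz function equal to $k$ for $|x|\ge\rho/2$. Therefore $u_n\to u$ there with all space derivatives, and the convergence of the flows follows.
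\end{proof}

By Riemann sums, $\mathcal M_U$ contains the $C_c^\infty$ momenta supported outside $\overline U$.

\textbf{Scattering solutions and their drift.} We call a solution $E$ of \eqref{EqLandmarks} \emph{scattering} if $|q_i(t)|$ and $|q_i(t)-q_j(t)|$, $i\neq j$, are all at least $c|t|-C$. Conservation of energy then bounds the $p_i$, so that $\dot p_i$ and $\dot q_i-p_i$ decay exponentially. Hence $q_i(t)=tv_i^\pm+O(1)$ as $t\to\pm\infty$, with \emph{asymptotic velocities} $v_i^\pm\ne0$.

On any ball, the velocity $u_E(t)$ and its derivatives are $O(e^{-c|t|})$ for large $|t|$. So for each $x$ there is a unique trajectory $t\mapsto h_E(t)(x)$ of $u_E$ which tends to $x$ as $t\to-\infty$. It never meets a particle, because particles are trajectories that are unbounded in the past. Thus $h_E(t)$ is smooth. The set $\mathcal O_E$ of points $x$ whose trajectory is bounded is open. As $t\to+\infty$, $h_E(t)$ converges in $C^\infty_{\rm loc}(\mathcal O_E)$ to an orientation-preserving embedding $h_E$, which we call the \emph{drift} of $E$.

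Translations, rotations and the time changes $(q,p)\mapsto(q(\lambda t),\lambda p(\lambda t))$, $\lambda\ne0$, preserve scattering solutions. For $\lambda>0$ the path $h_E(t)$ is only reparametrized. For $\lambda=-1$ we get a solution $E^{-1}$ such that $h_{E^{-1}}(t)\circ h_E=h_E(-t)$ on $\mathcal O_E$.

A \emph{word} is a nonempty finite sequence $W=(E_1,\dots,E_n)$ of scattering solutions, called its letters. Its drift is $h_W=h_{E_n}\circ\dots\circ h_{E_1}$, and $W$ is \emph{defined on} $K$ if this composition is. The \emph{stages} of $W$ at the letter $a$ are the maps
\[
g_a(\theta)=h_{E_a}(\theta)\circ h_{E_{a-1}}\circ\dots\circ h_{E_1}\,,\qquad\theta\in[-\infty,+\infty]\,.
\]
The word is \emph{transverse} if, for $a\ne b$, no asymptotic velocity of $E_a$ is collinear with one of $E_b$. Since $d\ge2$, any word becomes transverse after arbitrarily small rotations of its letters. A rotation conjugates $h_E(\theta)$. So the new word is still defined on a given compact set $K$, and its stages change arbitrarily little in $\|\cdot\|_{r,K}$, uniformly in $\theta$.

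\section{The main result}

By an \emph{isotopy} we mean the flow on $[0,1]$, issued from $\Id$, of a smooth compactly supported time-dependent vector field. Cutting off the velocity shows that the path of Theorem \ref{ThmIntro} agrees with an isotopy on any given compact set. It is therefore enough to prove the following statement.

\begin{theorem}\label{ThmMain}
Let $d\ge2$, and let $k$ be the Sobolev kernel of order $s>d/2+1$ or the Gaussian kernel. For every isotopy $\psi$, compact set $K$, integer $r$ and $\eps>0$, there is a landmark geodesic $\gamma$ with $\gamma(0)=\Id$ and
\[
\sup_{t\in[0,1]}\|\gamma(t)-\psi(t)\|_{r,K}\le\eps\,.
\]
In the Sobolev case, there is also such a geodesic with initial momentum in $C^\infty_c$.
\end{theorem}

The proof needs five lemmas. The first one shows that a single geodesic can execute any transverse word on any schedule.

\begin{lemma}\label{LemGluing}
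Let $W=(E_1,\dots,E_n)$ be a transverse word defined on a compact set $K$, and let $0\le\tau_1<\dots<\tau_n$. For large $T$, set $\theta_a=t-T\tau_a$, and let $\mathcal T_a$ be the interval of times $t\in\R$ at which $|\theta_a|=\min_b|\theta_b|$. Let $E^T$ be the solution of \eqref{EqLandmarks} whose momentum at time $0$ is the sum of the momenta of the $E_a$ at times $-T\tau_a$. Let $\gamma^T$ be its flow, with $\gamma^T(0)=\Id$.
\begin{enumerate}
\item The solution $E^T$ is scattering. Its particles satisfy $|p_i|\le C$, and those coming from $E_a$ satisfy $|q_i|\ge c|\theta_a|-C$, with $c,C$ independent of $T$.
\item Set $g=\Id$ if $\tau_1>0$ and $g=h_{E_1}(0)$ if $\tau_1=0$. For all $a$ and $r$,
\[
\lim_{T\to\infty}\ \sup_{t\in\mathcal T_a}\|\gamma^T(t)\circ g-g_a(\theta_a)\|_{r,K}=0\,.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write the positions and momenta of the $a$-th group of particles of $E^T$ as $E_a(\theta_a)+(Q_a,P_a)$, and set
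\[
y_a=|Q_a-\theta_aP_a|+|P_a|\,.
\]
Then $y_a(0)=0$ and $|Q_a|+|P_a|\le(1+|\theta_a|)y_a$. We work on the maximal interval around $0$ on which all $y_a$ are at most a small constant $\eta$, independent of $T$.

For non-collinear $v,v'$ we have $|\theta_av-\theta_bv'|\ge c(|\theta_a|+|\theta_b|)$. Also $|\theta_a|+|\theta_b|\ge cT$ if $a\ne b$. If $\eta$ is small, a particle of group $a$ is thus at distance at least $c(T+|\theta_a|)-C$ from the other groups. The particles of group $a$ are at distance at least $c|\theta_a|-C$ from each other and from the origin, and this remains true along the segment joining their configuration to $E_a(\theta_a)$. The momenta are bounded. Using $k(0)=1$, $\nabla k(0)=0$ and the mean value theorem for the interactions inside the group, we get
\[
|\dot Q_a-P_a|+|\dot P_a|\le Ce^{-c|\theta_a|}\big(|Q_a|+|P_a|+e^{-cT}\big)\,.
\]
Consequently $|\dot y_a|\le C(1+|\theta_a|)^2e^{-c|\theta_a|}(y_a+e^{-cT})$ almost everywhere. The integral of the coefficient over $\R$ is finite and independent of $T$, so Gronwall's lemma gives $y_a\le Ce^{-cT}$. For large $T$ the maximal interval is therefore $\R$, and (1) follows.

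The sets $g_a(\theta)(K)$ lie in a fixed ball. By compactness, they stay at distance at least some $3\rho>0$ from the particles of $E_a(\theta)$. Let $N_a(\theta)$ be the closed $\rho$-neighborhood of $g_a(\theta)(K)$. For $t\in\mathcal T_a$ and $b\neq a$ we have $|\theta_b|\ge c(T+|\theta_a|)$. Together with (1) and the bound on $y_a$, this gives for $t\in\mathcal T_a$
\[
\|u_{E^T}(t)-u_{E_a}(\theta_a)\|_{r,N_a(\theta_a)}\le Ce^{-c(T+|\theta_a|)},\qquad
\|u_{E_a}(\theta_a)\|_{r+1,N_a(\theta_a)}\le Ce^{-c|\theta_a|}.
\]
Apply Gronwall's lemma to the trajectories and their first $r$ space derivatives. If the error in (2) is $o(1)$ at one time of $\mathcal T_a$, then the trajectories stay in $N_a(\theta_a)$ and the error is $o(1)$ uniformly on $\mathcal T_a$. By the choice of $g$, the error is $o(1)$ at $t=0\in\mathcal T_1$. At the common endpoint of $\mathcal T_a$ and $\mathcal T_{a+1}$, both $g_a(\theta_a)$ and $g_{a+1}(\theta_{a+1})$ tend to $h_{E_a}\circ\dots\circ h_{E_1}$. We conclude by induction on $a$.
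\end{proof}

It remains to find enough words. We call a vector field $X\in C^\infty(\R^d,\R^d)$ \emph{realizable} if it has the following property. For all $B$, $r$ and $\eps>0$, and all real $\mu\neq0$ close enough to $0$, there is a word $W$ defined on $B$ such that
\begin{equation}\label{EqRealizable}
\|h_W-\Id-\mu X\|_{r,B}\le\eps|\mu|\,,\qquad\|g-\Id\|_{r,B}\le\eps\ \text{ for every stage $g$ of $W$.}
\end{equation}
We denote the local flow of $X$ by $e^{tX}$, and we set $[X,Y]=DY\,X-DX\,Y$.

\begin{lemma}\label{LemLie}
\begin{enumerate}
\item Let $X$ be realizable, and assume that $e^{tX}$ is defined on a compact set $K$ for $t\in[0,t_0]$. Given $r$ and $\eps$, for every large $n$ there is a word $W$ whose $n$-fold repetition is defined on $K$ and such that
\[
\|g\circ h_W^j-e^{tX}\|_{r,K}\le\eps
\]
for all stages $g$ of $W$, all $0\le j<n$ and all $t\in[jt_0/n,(j+1)t_0/n]$.
\item Linear combinations, $C^\infty_{\rm loc}$ limits and brackets of realizable fields are realizable.
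\end{enumerate}
\end{lemma}

\begin{proof}
Choose $B$ containing the sets $e^{tX}(K)$ in its interior. Take $W$ as in \eqref{EqRealizable}, with $\mu=t_0/n$ and a tolerance $\eps'$. The $r$-jet of $e^{tX}$ at a point solves a smooth differential equation $\dot{\mathbf j}=X^{(r)}(\mathbf j)$. Left composition with $h_W$ sends a jet $\mathbf j$ to $\mathbf j+\mu X^{(r)}(\mathbf j)+O(\eps'\mu)$, uniformly for bounded jets with value in $B$. This is a perturbed Euler scheme, so the discrete Gronwall lemma gives $\|h_W^j-e^{j\mu X}\|_{r,K}\le C(\eps'+\mu)$ for $j\le n$. Composing with a stage adds $O(\eps')$, which proves (1).

Limits and multiples are clear from the definition. Sums are obtained by concatenating words that satisfy \eqref{EqRealizable} on $2B$. For the bracket and small $\mu>0$, Taylor's formula gives, in $\|\cdot\|_{r,B}$,
\[
e^{-\sqrt\mu Y}\circ e^{-\sqrt\mu X}\circ e^{\sqrt\mu Y}\circ e^{\sqrt\mu X}=\Id+\mu[X,Y]+O(\mu^{3/2})\,.
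\]
By (1), we may replace each of the four flows on $2B$ by a word, with error $\mu^2$. All the stages of the concatenation are within $O(\sqrt\mu)$ of $\Id$. For $\mu<0$, exchange $X$ and $Y$.
\end{proof}

We produce realizable fields by running a solution forward and then backward from a slightly shifted position. Fix $B$ and $r$. For a scattering solution whose particles never enter $2B$, set
\[
\delta(E)=\int_\R\|u_E(t)\|_{r+2,2B}\ud t\,,\qquad A_E=\int_\R u_E(t)\ud t\,.
\]

\begin{lemma}\label{LemRoundTrip}
If $\delta(E)$ is small, then for $w\in\R^d$ the field $X_{E,w}=w-(Dh_E)^{-1}w$ is defined on $B$, and
\begin{equation}\label{EqBorn}
\|X_{E,w}-\partial_wA_E\|_{r,B}\le C|w|\,\delta(E)^2\,,
\end{equation}
with $C$ independent of $E$. A smooth field is realizable if, for all $B$, $r$ and small $\delta_0>0$, it is a limit in $\|\cdot\|_{r,B}$ of finite sums of fields $X_{E,w}$ with $\delta(E)\le\delta_0$.
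\end{lemma}

\begin{proof}
We start from $h_E(t)=\Id+\int_{-\infty}^tu_E(t')\circ h_E(t')\ud t'$. For small $\delta=\delta(E)$, trajectories from $B$ stay in $2B$, and Gronwall's lemma gives $\|h_E(t)-\Id\|_{r+1,B}\le C\delta$. Inserting this in the integral gives $\|h_E-\Id-A_E\|_{r+1,B}\le C\delta^2$, hence \eqref{EqBorn}.

Consider the word formed by $E$ and the translate of $E^{-1}$ by $\mu w$. For small $\mu$ it is defined on $B$, and its drift is
\[
x\longmapsto\mu w+h_E^{-1}(h_E(x)-\mu w)=x+\mu X_{E,w}(x)+O(\mu^2)\,.
\]
Its stages have the form $h_E(t)+O(\mu)$. Concatenating finitely many such words gives the drift $\Id+\mu\sum X_{E,w}+O(\mu^2)$. After each of them we are back within $O(\mu)$ of $\Id$. So all stages are within $C\delta_0+O(\mu)$ of $\Id$, with $C$ independent of the number of terms. To obtain \eqref{EqRealizable}, choose first $\delta_0$, then the sum, and then $\mu$.
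\end{proof}

The drift of a single soliton is a shear, so it preserves volume. Changes of volume will come from the collision of two solitons.

\begin{lemma}\label{LemAll}
Every smooth vector field on $\R^d$ is realizable.
\end{lemma}

\begin{proof}
\emph{The collision.} For $b\in\R^d$ and a unit vector $e$, consider two particles $q_i=b+z_ie$, $p_i=\pi_ie$, with $z_1=0$, $z_2=1$ and $\pi_1=\pi_2=1$ at time $0$. With $\rho=z_2-z_1$, System \eqref{EqLandmarks} reads
\[
\dot z_1=\pi_1+\kappa(\rho)\pi_2\,,\qquad\dot z_2=\pi_2+\kappa(\rho)\pi_1\,,\qquad\dot\pi_2=-\dot\pi_1=-\kappa'(\rho)\pi_1\pi_2\,.
\]
The quantities $\pi_1+\pi_2=2$ and $(1-\kappa(\rho))\pi_1\pi_2=1-\kappa(1)$ are conserved. Hence $0<c\le\pi_i<\dot z_i\le2$. The difference $\pi_2-\pi_1$ is strictly increasing and vanishes at $0$, and $\dot\rho=(1-\kappa(\rho))(\pi_2-\pi_1)$. It follows that $\rho\ge1$ and then that $\rho\ge c|t|-C$. So this solution $E$ is scattering. Taking $z_i$ as the variable of integration, we find
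\[
A_E(x)=e\int_\R k(x-b-ze)\,(2-\sigma(z))\ud z\,,\qquad\sigma=\sum_{i=1,2}\Big(1-\frac{\pi_i}{\dot z_i}\Big)\circ z_i^{-1}\,.
\]
The function $\sigma$ does not depend on $b$ or $e$, and $0<\sigma(z)\le Ce^{-c_0|z|}$ for some $c_0>0$. Write $X_{b,e}=X_{E,e}$. The constant $2$ does not contribute to $\partial_eA_E$. If the line $b+\R e$ is far from the origin, Lemma \ref{LemRoundTrip} therefore gives
\begin{equation}\label{EqCollision}
\begin{gathered}
X_{b,e}=-e\int_\R\partial_ek(\cdot-b-ze)\,\sigma(z)\ud z+O(\delta(E)^2)\,,\\
\delta(E)\le2\int_\R\|k(\cdot-b-ze)\|_{r+2,2B}\ud z\,.
\end{gathered}
\end{equation}

\emph{The Sobolev kernel.} Take $b=R\nu$, where $|\nu|=1$ and $\beta=\nu\cdot e$ satisfies $0<|\beta|<\min(c_0,1/2)$. The line is at distance at least $R\sqrt3/2$ from the origin. Hence $\delta(E)=O(e^{-3R/4})$ and $\delta(E)^2=o(\kappa(R))$. We have
\[
R+\beta z-|x|\le|x-R\nu-ze|\le R+|z|+|x|\,.
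\]
By \eqref{EqBessel}, each derivative of $k(x-R\nu-ze)/\kappa(R)$ is thus bounded on $B$ by $C(1+|z|)^se^{|\beta z|}$. As $R\to\infty$ this quotient tends to $\exp(\nu\cdot x-\beta z)$, and by Ascoli's theorem so do its derivatives. Dominated convergence gives, in $\|\cdot\|_{r,B}$,
\[
\frac{X_{R\nu,e}}{\kappa(R)}\longrightarrow-\beta\Big(\int_\R\exp(-\beta z)\sigma(z)\ud z\Big)\exp(\nu\cdot x)\,e\,.
\]
The coefficient is not zero, and the admissible vectors $e$ span $\R^d$. By Lemmas \ref{LemRoundTrip} and \ref{LemLie}, $\exp(\nu\cdot x)v$ is realizable for every unit $\nu$ and every $v\in\R^d$. Next,
\[
[\exp(\nu\cdot x)v,\exp(\nu'\cdot x)w]=\exp((\nu+\nu')\cdot x)\big((\nu'\cdot v)w-(\nu\cdot w)v\big)\,.
\]
The last factor takes every value in $\nu^\perp$ and in $\nu'^\perp$. These hyperplanes span $\R^d$ when $\nu$ and $\nu'$ are independent. Hence $\exp(\zeta\cdot x)v$ is realizable for $0<|\zeta|<2$ and all $v$. A compactly supported distribution which annihilates these fields is zero, because its Laplace transform is entire. By the Hahn--Banach theorem they span a dense subspace of $C^\infty(\R^d,\R^d)$, and Lemma \ref{LemLie} concludes.

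\emph{The Gaussian kernel.} Let $\ell$ be a linear form on smooth fields, continuous for $\|\cdot\|_{r,B}$, which annihilates all $X_{b,e}$ with $\delta(E)\le\delta_0$. By Lemma \ref{LemRoundTrip} it suffices to show that $\ell=0$. Fix $e$, let $f$ be the scalar distribution $\ell\cdot e$, and write $b=b_1e+b'$ with $b'\perp e$. Since $\delta(E)=O(e^{-3|b'|^2/8})$, Formula \eqref{EqCollision} gives
\[
\Phi(b):=\Big\langle f,\int_\R\partial_ek(\cdot-b-ze)\sigma(z)\ud z\Big\rangle=O(e^{-3|b'|^2/4})\,.
\]
For fixed $b_1$, the function $e^{|b'|^2/2}\Phi(b)$ has the form $\langle f,\phi(x)\exp(b'\cdot x)\rangle$ with $\phi$ smooth. It is thus entire of exponential type in $b'$, and it is $O(e^{-|b'|^2/4})$ for real $b'$. Its Fourier transform has compact support by the Paley--Wiener theorem, and is analytic because of this decay. So $\Phi=0$. Now $\Phi$ is the convolution of $f$ with a nonzero Schwartz function. The entire function $\hat f$ therefore vanishes on an open set, and $f=0$. As $e$ is arbitrary, $\ell=0$.
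\end{proof}

\begin{lemma}\label{LemSchedule}
Let $\psi$ be an isotopy, and let $K$, $r$ and $\eps$ be given. There are a transverse word $(E_1,\dots,E_n)$ defined on $K$ and times $0<\tau_1<\dots<\tau_n<1$ with the following property. If $t\in[0,1]$ and $\tau_a$ is nearest to $t$ among these times, then $\|g_a(\theta)-\psi(t)\|_{r,K}\le\eps$ for all $\theta$.
\end{lemma}

\begin{proof}
Up to a small error on the flow, we may replace the velocity of $\psi$ by one that is constant in time on the intervals of a fine uniform subdivision. Its finitely many values are realizable by Lemma \ref{LemAll}. Apply Lemma \ref{LemLie}(1) to each of them, on a large ball and with the same number of steps, and concatenate. For arbitrarily large $N$, we obtain a word made of $N$ blocks such that the stages at the letters of the $j$-th block are within $\eps/2$ of $\psi(j/N)$. Give these letters increasing times in $((j-1)/N,j/N)$. Every $t\in[0,1]$ is within $1/N$ of some $\tau_a$, so the property holds with error $3\eps/4$ if $N$ is large. Small rotations then make the word transverse.
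\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Take the word and the times of Lemma \ref{LemSchedule}, with tolerance $\eps/3$. By Lemma \ref{LemGluing}, for large $T$ the landmark geodesic $t\mapsto\gamma^T(Tt)$ is within $2\eps/3$ of $\psi$. At time $0$ its particles are at distance at least $cT$ from the origin. In the Sobolev case we can therefore mollify its initial momentum and apply Lemma \ref{LemStability}.
\end{proof}

\begin{remark}
The restriction to compact sets cannot be replaced by uniform convergence for the Riemannian distance of $\D^s$. Indeed, the metric is strong and right-invariant, so the injectivity radius is bounded below. A uniformly convergent sequence of geodesics is equicontinuous, hence has bounded speeds. Inverting the exponential map shows that the initial velocities converge, so the limit is a geodesic. For the same reason, Theorem \ref{ThmIntro} is false on the torus.
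\end{remark}

\section{Interpolation of time sequences}\label{SecSplines}

In this section $d\ge2$ and the metric is the Sobolev metric of order $s>d/2+1$. We write $\D_c$ for the group of endpoints of isotopies. We first remove the speed penalty from the interpolation problem of \cite{Vialard}, for data observed on a bounded domain. The range of $s'$ below contains both the Riemannian case $s'=s$ and the value $s'=s+1$.

\begin{theorem}[Splines without speed penalization]\label{ThmSplines}
Let $\Omega\subset\R^d$ be a bounded domain, $t_1<\dots<t_n$ and $\varphi_1,\dots,\varphi_n\in\D_c$. Assume that $s'\le2s$ or that $s$ is an integer.
\begin{enumerate}
\item The infimum of $\mathcal J$ over the smooth paths $\varphi:[t_1,t_n]\to\D^\infty$ such that $\varphi(t_i)=\varphi_i$ on $\Omega$ for all $i$ is zero.
\item Let $s$ be an integer, $n\ge3$ and $q=2s+2d+3$. After a suitable arbitrarily $C^\infty$-small perturbation of $\varphi_3$, no geodesic in $C^1([t_1,t_n],\D^q)$ satisfies the constraints. The infimum is then not attained in this class.
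\end{enumerate}
\end{theorem}

\begin{proof}
(1) By right-invariance and an affine change of time, we may assume $\varphi_1=\Id$, $t_1=0$ and $t_n=1$. Let $K$ be a ball containing $\overline\Omega$ in its interior. Fix $r$ large in terms of $s$, $s'$ and $d$. Lemma \ref{LemSchedule}, applied to an isotopy through the data, gives a transverse word with successive prefixes whose drifts are within $\eps$ of $\varphi_2,\dots,\varphi_n$ in $\|\cdot\|_{r,K}$. Schedule the letters that lead from $\varphi_{i-1}$ to $\varphi_i$ in the open first third of $[t_{i-1},t_i]$, and let $S_i$ be the closed second half of this interval.

For $t\in S_i$, the particles of the geodesic $\gamma^T(Tt)$ of Lemma \ref{LemGluing} have momenta $O(T)$ and are at distance at least $cT$ from the origin. Its velocity is thus $O(T)$ in $W^{1,\infty}$, and tends to zero with all derivatives on $\{|x|\le cT/2\}$. Take $T$ large and then mollify the initial momentum. We get a smooth geodesic $\gamma$, with velocity $u$, such that for $t\in S_i$
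\begin{equation}\label{EqPause}
\begin{gathered}
\|\gamma(t)-\varphi_i\|_{r,K}\le2\eps\,,\qquad\|\dot\gamma(t)\|_{r,K}\le1\,,\\
|u|+|Du|\le1+|x|^2\ \text{ on }\R^d\,,\qquad Lu=0\ \text{ near }\gamma(t)(K)\,.
\end{gathered}
\end{equation}
From now on the constants do not depend on $\eps$. Fix a cutoff $\chi$ supported in the interior of $K$ and equal to $1$ on $\Omega$, and set
\[
\eta_i=\Id+\chi\,(\gamma(t_i)^{-1}\circ\varphi_i-\Id)\,.
\]
Then $\eta_1=\Id$, and $\eta_i-\Id=O(\eps)$ in $C^r$. Let $\eta(t)$ run along the segment from $\eta_{i-1}$ to $\eta_i$ during $S_i$, with a fixed smooth time profile that is constant near the ends. Let it be locally constant at all other times. For small $\eps$, the path $\varphi=\gamma\circ\eta$ is smooth in $\D^\infty$ and satisfies the constraints exactly. Outside the $S_i$ it is a geodesic, by right-invariance.

On $S_i$ its velocity is $u+w$, where $w=\big(D\gamma\,(\dot\eta\circ\eta^{-1})\big)\circ\gamma^{-1}$ is supported in $\gamma(t)(K)$. By \eqref{EqPause}, $w$ and $\partial_tw$ are $O(\eps)$ in $C^{r-2}$ and $\ad_w^*Lu=0$. Since $\gamma$ is a geodesic, \eqref{EqAcc} reduces to
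\[
L\Big(\frac D{Dt}\dot\varphi\circ\varphi^{-1}\Big)=L\partial_tw+\ad_w^*Lw+\ad_u^*Lw\,.
\]
The first two terms are $O(\eps)$ in $H^{s'-2s}$. If $s$ is an integer, so is the third, because it is supported in $\gamma(t)(K)$, where $u$ is bounded in $C^r$. For general $s$, the symbol of $L$ is smooth and $w$ is supported in a fixed ball, so the Fourier transform gives $|Lw|+|DLw|\le C\eps(1+|x|)^{-d-2}$. The third term is then $O(\eps)$ in $L^2$, which suffices when $s'\le2s$. Hence $\mathcal J(\varphi)\le C\eps^2$.

(2) Let $j_0=2s+d+3$. Let $\mathcal S_N$ be the set of geodesics in $C^1([t_1,t_3],\D^q)$ that satisfy the constraints at $t_1$ and $t_2$, together with the bounds
\[
\|\gamma(t)\|_{j_0,\overline\Omega}+\|\dot\gamma(t)\|_{j_0,\overline\Omega}\le N\,,\qquad\det D\gamma(t)\ge1/N\ \text{ on }\Omega\,.
\]
Every interpolating geodesic of the stated class belongs to some $\mathcal S_N$. We show by induction on $j\ge j_0$ that $\mathcal S_N$ is bounded in $C^1([t_1,t_3],H^j_{\rm loc}(\Omega))$.

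Set $F=D\gamma$. By \eqref{EqAcc}, the quantity $(\det F)F^T(Lu)\circ\gamma$ does not depend on $t$. Since $Du\circ\gamma=\dot FF^{-1}$, it equals $\mathcal P\gamma$ up to terms with at most $2s-1$ space derivatives of $\gamma$ and $\dot\gamma$. Here
\[
\mathcal Pf=c_s(\det F)F^T\big(\mathcal A\dot f-\dot FF^{-1}\mathcal Af\big)\,,
\]
and $\mathcal A$ is the scalar differential operator with symbol $|F^{-T}\zeta|^{2s}$. For $|\alpha|=j-2s$, it follows that $\mathcal P\partial^\alpha\gamma$ is the sum of a function independent of $t$ and a remainder $R$. Up to bounded factors, each term of $R$ or $DR$ is a product of derivatives of $F$ and $\dot F$ whose orders are at most $j-1$ and add up to at most $j$. All factors but one have order at most $j/2$, and are locally bounded by the Sobolev embedding. So $R$ is bounded in $H^1_{\rm loc}$.

Let $f$ be a difference quotient in space of $\partial^\alpha\gamma$, multiplied by a cutoff supported near a point $x_0\in\Omega$. Then $\mathcal Pf=m+G$, where $m\in L^2$ is independent of $t$ and $G$ is bounded in $L^\infty_tL^2_x$, uniformly in the step of the quotient. Suppose first that the coefficients of $\mathcal P$ are frozen at $x_0$. In Fourier variables the equation reads
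\[
\partial_t(F^{-1}\hat f)=M(t,\zeta)^{-1}(\hat m+\hat G)\,,\qquad M=c_s(\det F)|F^{-T}\zeta|^{2s}F^TF\,.
\]
The matrix $M$ is symmetric positive definite and comparable to $|\zeta|^{2s}$. Hence $\int_{t_1}^{t_2}M^{-1}\ud t$ is invertible, with inverse $O(|\zeta|^{2s})$. Integrating over $[t_1,t_2]$ eliminates $\hat m$ and yields
\[
\sup_t\big(\|D^{2s}f\|_{L^2}+\|D^{2s}\dot f\|_{L^2}\big)\le C_N\Big(\sup_t\|G\|_{L^2}+\|f(t_1)\|_{H^{2s}}+\|f(t_2)\|_{H^{2s}}\Big).
\]
If the support of the cutoff is small in terms of $N$, the error made by freezing the coefficients is absorbed by the left-hand side. The last two norms are bounded because $\varphi_1$ and $\varphi_2$ are smooth. This proves the bound at order $j+1$.

The possible restrictions $\gamma(t_3)|_\Omega$ thus lie in a countable union of bounded, hence relatively compact, subsets of $C^\infty(\Omega)$. Consider the Fr\'echet space of smooth fields supported in a small closed ball of $\Omega$. Its compact subsets are nowhere dense. By Baire's theorem it contains arbitrarily small $f$ such that $(\varphi_3+f)|_\Omega$ is outside this union.
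\end{proof}

The image regression functional of \cite{SVN}, taken over all paths, degenerates in the same way. Its infimum does not see the times or the order of the observations.

\begin{corollary}
Let $I_0,\dots,I_n\in L^2(\R^d)$, with $I_0$ compactly supported, and let $0<t_1<\dots<t_n\le1$. For any $s'$, with $\varphi$ ranging over the smooth paths in $\D^\infty$ issued from $\Id$,
\[
\inf_\varphi\Big(\mathcal J(\varphi)+\sum_{i=1}^n\|I_0\circ\varphi(t_i)^{-1}-I_i\|^2_{L^2}\Big)=\sum_{i=1}^n\inf_{\phi\in\D_c}\|I_0\circ\phi^{-1}-I_i\|_{L^2}^2\,.
\]
The left-hand side is unchanged if $\varphi$ is restricted to geodesics.
\end{corollary}

\begin{proof}
Let $K$ be a ball containing the support of $I_0$ in its interior. Each $\varphi(t_i)$ agrees on $K$ with an element of $\D_c$, which gives the lower bound. Conversely, any $n$ elements of $\D_c$ are the values of an isotopy at the times $t_i$, and Theorem \ref{ThmMain} approximates this isotopy by smooth geodesics in $\|\cdot\|_{1,K}$. The deformed images then converge in $L^2(\R^d)$. This is clear for continuous $I_0$, and it follows in general by density, since the Jacobians are bounded on $K$.
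\end{proof}

Finally, one geodesic can serve for all targets. The construction is in the spirit of Birkhoff's universal entire function \cite{Birkhoff}.

\begin{theorem}[A universal geodesic]
Let $B$ be the closed unit ball. There is a geodesic $\gamma$ of $\D^s$, issued from $\Id$ and smooth near $B$, with the following property. For every smooth path $(\psi(t))_{t\in[0,1]}$ of orientation-preserving embeddings of $B$ in $\R^d$, there are $T_j\to\infty$ such that $\gamma(T_j(1+t))\to\psi(t)$ in $C^\infty(B)$, uniformly in $t\in[0,1]$. In particular, the maps $\gamma(t)|_B$ are dense among these embeddings.
\end{theorem}

\begin{proof}
Consider the scattering solutions for which all trajectories that lie in $2B$ at time $0$ are bounded on $\R$. A single distant particle is an example. Let $\mathcal M_0$ be the set of their momenta at time $0$, and let $\mathcal M$ be its closure in $H^{-s}$. Let $\mathcal U(\psi,j)$ be the set of $m\in\mathcal M$ whose geodesic satisfies
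\[
\sup_{t\in[0,1]}\|\gamma(T(1+t))-\psi(t)\|_{j,B}<1/j\quad\text{for some }T\ge j\,.
\]
This set is open in $\mathcal M$ by Lemma \ref{LemStability}.

To see that it is dense, take a solution $E_0$ with momentum in $\mathcal M_0$. The compact set $K=h_{E_0}(0)^{-1}(2B)$ lies in $\mathcal O_{E_0}$, and $\phi=h_{E_0}\circ h_{E_0}(0)^{-1}$ is an embedding of $2B$. Orientation-preserving embeddings of a ball in $\R^d$ are isotopic. By isotopy extension, there is thus an isotopy $\Psi$ with $\Psi(\frac{1+t}2)\circ\phi=\psi(t)$ on $B$. Apply Lemma \ref{LemSchedule} to $\Psi$ on $\phi(2B)$, with a small tolerance, and rotate the letters so that $(E_0,E_1,\dots,E_n)$ is transverse. Slow down $E_1,\dots,E_n$ by a factor $\lambda>0$, which does not change the set of stages.

Now apply Lemma \ref{LemGluing} on $K$, with $E_0$ scheduled at time $0$. For large $T$, the initial momentum of $E^T$ belongs to $\mathcal M_0\cap\mathcal U(\psi,j)$. By conservation of energy for each letter, it differs from that of $E_0$ by $O(\lambda)$ in $H^{-s}$, uniformly in $T$. This proves density. We conclude by Baire's theorem, with $j$ ranging over the positive integers and $\psi$ over a countable dense set of paths.
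\end{proof}

\section{Conclusion}

In dimension at least two, paths of zero acceleration approximate every motion of a bounded region. When shapes are observed in such a region, some control of the initial momentum is therefore an essential part of geodesic and spline regression on the full group. It can be a penalty as in \cite{Vialard}, or a constraint on the support. Our geodesics carry all their momentum away from the shape, so the results say nothing against models that only use horizontal geodesics.

The construction uses the unboundedness of $\R^d$ and the existence of several directions. We do not know whether Theorem \ref{ThmIntro} holds for $d=1$. We also do not know whether the infimum in Theorem \ref{ThmSplines} is always zero when the data are prescribed on the whole of $\R^d$ or of the torus.

\end{document}
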